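# Exact expected-cost asymptotics of separable polynomial decision rules for adjustable robust linear programs with box uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how much expected cost is saved by raising the degree $k$ of a separable polynomial decision rule. We consider feasible, bounded adjustable robust linear programs with fixed recourse over a box, with marginal densities that are continuous and positive in the interior. We show that $k^2$ times the gap to the best separable rule converges, and we compute the limit. For uniform marginals it is $\pi^2/3$ times the least expected gain of an optimal piecewise affine rule over its affine interpolant. The limit theorem also holds for blocks of parameters, and so it gives the exact asymptotic gap between general polynomial rules and the fully adjustable two-stage optimum. For uniform marginals we also prove that separable quadratic and cubic rules retain at least $1/3$ and $16/27$ of the best separable expected saving below a worst-case budget. Both constants are sharp. We apply the results to inventory-production management.

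**Keywords** Adjustable robust linear optimization · Polynomial decision rules · Box uncertainty · One-sided approximation · Convergence rates

**Mathematics Subject Classification** 90C17 · 90C15 · 41A29 · 41A36

## 1 Introduction

An adjustable robust linear program has "here-and-now" decisions, fixed in advance, and "wait-and-see" decisions, which are functions of uncertain data. These functions are usually restricted to a finite-dimensional class, such as affine rules [2] or polynomial decision rules (PDRs) [1,3].

Chuong, Jeyakumar, Li and Woolnough [6] gave an exact semi-definite program (SDP) for separable quadratic rules over a box. In their inventory experiments these rules had lower simulated costs than affine rules, and they proposed separable rules of higher degree for further study.

Such an improvement cannot come from the worst case. Over a box, a separable rule can be replaced by its affine interpolant without losing feasibility or increasing the worst-case cost. Thomä, Schiffer and Wiesemann [13, Theorem 2 and Corollary 3] prove a result of this kind for piecewise affine liftings. Worst-case optimal solutions can nevertheless differ greatly in other scenarios [4,9], and it is established practice to select among them by a second objective [7]. This suggests the following question: *how much expected cost does a separable rule of degree $k$ leave unsaved?*

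Primal and dual polynomial rules bound the loss of optimality after a given instance has been solved [1]. We know of no earlier result giving its exact asymptotics, or sharp guarantees independent of the data. For feasible, bounded programs with fixed recourse, our contributions are as follows.

(i) For continuous densities that are positive in the interior, we prove that the gap is $(\pi^2\kappa/6+o(1))/k^2$, where $\kappa$ is an explicit integral over the kinks of the optimal recourse cost. The result covers separable, block-separable and unrestricted two-stage rules. For separable rules and uniform marginals, the positions and number of the kinks enter only through the gain over the affine interpolant.

(ii) For separable rules and uniform marginals, we find the largest fraction of the expected saving below a worst-case budget that is guaranteed on every instance. It is $0$, $1/3$ and $16/27$ in degrees one, two and three. In every higher degree we determine the lost fraction within a factor of three.

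(iii) We apply these results to the inventory-production model of [2,6]. In a subclass with uniform demands, the ratio of the degree-$k$ gap to a nonzero affine gap is asymptotic to $\pi^2/(3k^2)$, whatever the costs and the horizon.

Several tools come from approximation theory. The link between one-sided approximation and quadrature is classical [5]. One-sided approximation of a single truncated power in one variable is treated in [11,12], and we claim no novelty for that case. Lemma 2.1 is a variant of Gavrea's positive operators [8,10]. The new difficulty is to attain the scalar constant with a *vector* of polynomials in several variables that satisfies all constraints exactly, without a Slater condition. We must also show that re-optimizing the first-stage decision cannot lower the constant.

Section 2 proves the approximation results. Section 3 applies them to decision rules. Section 4 treats the inventory model, and Section 5 lists open questions.

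## 2 Feasible one-sided polynomial approximations

Let $C:=[-1,1]^m$. Degree always means total degree, and piecewise affine maps have finitely many polyhedral pieces. We write $dS$ for $(m-1)$-dimensional surface measure, which is counting measure if $m=1$. For a unit vector $n\in\mathbb R^m$ and $t\in C$, put
$$\Gamma_n(t):=\sum_{j=1}^m|n_j|\sqrt{1-t_j^2},\qquad \omega(t):=\prod_{j=1}^m(1-t_j^2).$$

Let $v$ be convex and piecewise affine on $C$, and let $\Sigma(v)$ be its set of interior points of non-differentiability. At $dS$-almost every point of $\Sigma(v)$ the gradient jumps by $Jn$, where $J>0$ and $n$ is a unit normal. For a continuous $\rho\ge0$ on $C$, define
$$\kappa(v,\rho):=\int_{\Sigma(v)}J\,\Gamma_n^2\,\rho\,dS. \tag{2.1}$$

For a bounded Borel function $f$ on $[-1,1]$, let $\bar f$ be the affine function that agrees with $f$ at $\pm1$.

**Lemma 2.1 (Positive Operators)** *Let $g\ge0$ on $[-1,1]$ be a polynomial of degree at most $k-2$ such that $\mu(da):=\frac32g(a)(1-a)\,da$ is a probability measure. There are probability measures $K(t,\cdot)$ on $[-1,1]$ with mean $t$ such that, for each bounded Borel $f$, the function $Kf(t):=\int f(s)K(t,ds)$ is a polynomial of degree at most $k$. Moreover,*
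$$\int|s-t|^3K(t,ds)\le\int(\arccos a)^3\mu(da), \tag{2.2}$$
$$\int_{-1}^1(Kf-\bar f)=\lambda\int_{-1}^1(f-\bar f),\qquad \lambda:=\int\frac{1+a}2\,\mu(da). \tag{2.3}$$

*Proof* Define
$$M_af(t):=\frac2\pi\int_0^\pi f\big(ta+\sqrt{1-t^2}\sqrt{1-a^2}\cos\zeta\big)\sin^2\zeta\,d\zeta,$$
$$Kf(t):=\bar f(t)+\frac34(1-t^2)\int_{-1}^1M_sg(t)\,(f-\bar f)(s)\,ds.$$
Odd powers of $\cos\zeta$ integrate to zero, so $Kf$ is a polynomial of degree at most $k$. Clearly $K$ fixes affine functions, and $Kf(\pm1)=f(\pm1)$.

Let $\eta$ be uniform on the unit sphere of $\mathbb R^5$, and let $\xi$ be a unit vector with $\xi_1=t$. Computing $\mathbb E[g(\xi^T\eta)f_0(\eta_1)]$ by conditioning on $\eta_1$, and then on $\xi^T\eta$, gives
$$\frac34\int M_sg(t)f_0(s)(1-s^2)\,ds=\int\frac{1+a}2M_af_0(t)\,\mu(da).$$
Taking $f_0=1$ and using $M_sg(t)=M_tg(s)$ yields (2.3). Taking $f_0(s)=(f-\bar f)(s)/(1-s^2)$ yields $K=\int K^a\mu(da)$, where
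$$K^af(t):=\bar f(t)+(1-t^2)\frac{1+a}2M_af_0(t).$$

Let $|t|,|a|<1$. The formula $\frac2\pi\int_0^\pi\frac{\sin^2\zeta\,d\zeta}{\alpha-\beta\cos\zeta}=\frac2{\alpha+\sqrt{\alpha^2-\beta^2}}$ gives
$$M_a\Big[\frac1{1-s}\Big](t)=\frac2{1-ta+|t-a|}.$$
Hence the coefficient of $f(1)$ in $K^af(t)$ is
$$\frac{1+t}2\left(1-\frac{(1-t)(1+a)}{1-ta+|t-a|}\right).$$
It is nonnegative, and it vanishes if $a\ge t$. The coefficient of $f(-1)$ is symmetric. The remaining part of $K^a$ is a positive measure on the first coordinates of points at spherical distance $\arccos a$ from $\xi$. Thus $K^a(t,\cdot)$ is a probability measure supported in $|s-t|\le\arccos a$. This proves positivity and (2.2). □

We need two operators on $C$, each obtained by applying Lemma 2.1 in every coordinate. The choice $g=1/3$ gives
$$Kf(t)=\tfrac14\Big[(1-t)^2f(-1)+(1+t)^2f(1)+(1-t^2)\int_{-1}^1 f\Big].$$
The resulting operator $D$ has degree at most $2m$ and satisfies
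$$Df\ge4^{-m}\,\omega\int_Cf\qquad\text{for } f\ge0. \tag{2.4}$$

Next, for large $k$, take $g(\cos\psi)$ proportional to $(\sin(M\psi/2)/\sin(\psi/2))^8$, where $M=\lfloor k/(8m)\rfloor$. Before normalization, $\mu$ has mass at least a constant times $M^4$, while the right side of (2.2) is $O\big(\int_0^\pi\min\{M,\pi/\psi\}^8\psi^6d\psi\big)=O(M)$. We obtain an operator $P_k$ of degree at most $k/2$ such that, uniformly in $t$,
$$P_kf(t)=\mathbb Ef(X),\qquad\mathbb EX=t,\qquad\mathbb E\|X-t\|^3=O(k^{-3}), \tag{2.5}$$
for a random point $X$ of $C$ whose law depends on $t$ and $k$.

**Lemma 2.2 (Majorant of a Kink)** *For even $N\ge2$ there is a trigonometric polynomial $H_N$ of degree less than $N$ such that $E_N(\psi):=H_N(\psi)-|\sin(\psi/2)|$ satisfies $0\le E_N\le O(1/N)$. Moreover, $N^2E_N\,d\psi$ converges weakly on $[-\pi,\pi]$ to a point mass $\pi^2/6$ at zero.*

*Proof* Let $x=\sin(\psi/2)$, let $T_N$ be the Chebyshev polynomial, and put
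$$E_N(\psi):=\frac2\pi\int_0^\infty\frac{a^2\,T_N(x)^2}{(x^2+a^2)\,T_N(\mathrm ia)^2}\,da.$$
We have $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+a^2}da$. The sum of the two integrands is a polynomial of degree $N-1$ in $x^2$, because its numerator vanishes at $x=\pm\mathrm ia$. Thus $H_N:=|x|+E_N$ has the required form.

Since $N$ is even, $T_N(\mathrm ia)$ is real and has modulus at least $1+N^2a^2/2$. Hence $0\le E_N\le O(1/N)$ and $x^2E_N=O(N^{-3})$.

The function $E_N$ vanishes at $(2j-1)\pi/N$, $j=1,\dots,N$. Equal-weight quadrature at these points is exact for $H_N$, so
$$\int_0^{2\pi}E_N=\frac{2\pi}{N\sin(\pi/(2N))}-4=\frac{\pi^2}{6N^2}+O(N^{-4}).$$
Together with the bound on $x^2E_N$, this proves the weak convergence. □

Let $\Pi_k$ denote truncation of the multivariate Chebyshev series to degree $k$. A *signed distance* is an affine function whose gradient is a unit vector.

**Lemma 2.3 (Localization)** *Let $\chi$ be smooth with compact support in the interior of $C$, and let $0<\varepsilon<1/2$. Suppose that either*

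(a) *the $f_k$ are polynomials of degree at most $k/2$, uniformly bounded on $C$; or*

(b) *$f_k=H_N(h)$, where $h$ is a fixed signed distance with gradient $n$, and $N\Gamma_n\le(1-\varepsilon)k$ on the support of $\chi$.*

*Then $\|\chi f_k-\Pi_{k-2m}(\chi f_k)\|_\infty=O(k^{-3})$.*

*Proof* Substitute $t=\cos\theta$ componentwise, so that Chebyshev series become Fourier series. In both cases $f_k$ is a combination of $O(k^m)$ functions $e^{\mathrm i\Psi}$ with bounded coefficients. Here $\Psi$ is either linear or an integer multiple of $h(\cos\theta)$, and $\|\nabla\Psi\|_1\le(1-\varepsilon)k$ on the support of $\chi(\cos\theta)$.

Let $\nu\in\mathbb Z^m$ satisfy $\|\nu\|_1>k-2m$. For large $k$, the derivative of $\Psi-\nu^T\theta$ in the direction $\operatorname{sign}\nu$ has modulus at least $\varepsilon\|\nu\|_1/2$ on that support. Its derivatives of each positive order are $O(\|\nu\|_1)$. Repeated integration by parts shows that the $\nu$th Fourier coefficient of $\chi e^{\mathrm i\Psi}$ is $O(\|\nu\|_1^{-R})$ for every $R$. Summation gives the claim. □

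The next theorem allows the approximated function to vary with $k$. This is needed because first-stage decisions depend on the degree.

**Theorem 2.4 (Stable Lower Bound)** *Let $v=\max_iL_i$ for finitely many affine functions, each of which equals $v$ on a nonempty open subset of $C$. Repetitions are allowed. Let $v_k=\max_iL_{i,k}$, where the affine functions $L_{i,k}$ converge to $L_i$. Let $p_k\ge v_k$ on $C$ be uniformly bounded polynomials of degree at most $k$. Then, for continuous $\rho\ge0$,*
$$\liminf_{k\to\infty}k^2\int_C(p_k-v_k)\rho\ge\frac{\pi^2}6\kappa(v,\rho). \tag{2.6}$$
*The index $k$ may be restricted to a subsequence.*

*Proof* *Step 1 (Localization).* Suppose three distinct $L_i$ agree on a hyperplane. Then one is a strict convex combination of the other two, and it cannot equal $v$ on an open set. Consequently, exactly two distinct functions $L^-,L^+$ are active at $dS$-almost every point of $\Sigma(v)$.

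We prove (2.6) with $\rho$ replaced by a smooth $\chi\ge0$ supported in a small neighbourhood $U$ of such a point. This suffices, since $p_k-v_k\ge0$ and finite sums of such functions, bounded above by $\rho$, approximate $\rho$ in $L^1(\Sigma(v))$.

Write $L^+-L^-=Jh$, where $h$ is a signed distance with gradient $n$. Let $U$ be the image under $t=\cos\theta$ of a ball whose closure lies in $(0,\pi)^m$. Choose it so small that, for large $k$, only those $L_{i,k}$ that converge to $L^-$ or $L^+$ can be active on $U$.

Choose $e\in\{\pm1\}^m$ with $e_jn_j=-|n_j|$. Along each line $\theta'+\sigma e$, $\theta'\in e^\perp$, the derivative of $h(\cos\theta)$ inside the ball is $\Gamma_n$, which is bounded away from zero. Put $G(\theta):=\chi(\cos\theta)\prod_j\sin\theta_j$ on the ball.

*Step 2 (One line).* Fix a line that meets $\{h=0\}$ inside the ball, at $\sigma=\sigma^*$. Let $A$ be the value of $GJ\Gamma_n$ there. On this line $G$ is supported in an interval shorter than $\pi$. Extend it by zero to one period, and then $2\pi$-periodically. Along the whole line, $p_k$ is a uniformly bounded trigonometric polynomial of degree at most $k$.

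For large $k$, every $L_{i,k}$ converging to $L^+$ has a larger derivative along the line, inside the ball, than every $L_{i,k}$ converging to $L^-$. Hence $v_k$ passes from one group to the other at a single point $\sigma_k\to\sigma^*$. The derivative of $Gv_k$ jumps there by $A+o(1)$. All its other jumps occur within a group and are $o(1)$. Their number is bounded, because each $L_{i,k}$ is a trigonometric polynomial of degree at most one in $\sigma$.

Write $\hat F(j):=\int_0^{2\pi}Fe^{-\mathrm ij(\sigma-\sigma_k)}d\sigma$. Three integrations by parts give, uniformly in $j\ne0$,
$$\widehat{Gv_k}(j)=-\frac{A+o(1)}{j^2}+O(|j|^{-3}).$$
Let $N=k+\lceil\sqrt k\rceil$, and consider the positive quadrature rule
$$Q(F):=\frac{2\pi}N\sum_{j=1}^NF\Big(\sigma_k+\frac{(2j-1)\pi}N\Big)=\sum_{j\in\mathbb Z}(-1)^j\hat F(jN).$$
Since $\sum_{j\ne0}(-1)^j/j^2=-\pi^2/6$, we obtain
$$Q(Gv_k)-\int Gv_k=\frac{\pi^2(A+o(1))}{6N^2}.$$
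On the other hand, $Q(Gp_k)-\int Gp_k=O(k^{-3})$, because $G$ is smooth and $N-k\ge\sqrt k$. As $Q(G(p_k-v_k))\ge0$, it follows that
$$\liminf_{k\to\infty} k^2\int G(p_k-v_k)\,d\sigma\ge\frac{\pi^2}6A.$$

*Step 3 (Integration over lines).* Put $A=0$ on the remaining lines. Since $d\theta=\sqrt m\,d\sigma\,d\theta'$, Fatou's lemma bounds the required lower limit from below by $\frac{\pi^2}6\sqrt m\int A\,d\theta'$. Finally,
$$\sqrt m\int A\,d\theta'=\int_{\{h=0\}}\chi J\Gamma_n^2\,dS,$$
because both sides are the limit of $(2\delta)^{-1}\int_{\{|h|<\delta\}}\chi J\Gamma_n^2\,dt$ as $\delta\downarrow0$. □

We now attain the same constant under an arbitrary system of linear constraints.

**Theorem 2.5 (Feasible Polynomial Selections)** *Let $Y$ be a subspace of a Euclidean space, and let $u:C\to Y$ be continuous and piecewise affine. Suppose that $Bu\le r$ on $C$, where $B$ is a matrix and $r$ is affine, and that $v:=\varphi^Tu$ is convex. For continuous $\rho\ge0$, let $e_k$ be the infimum of $\int_C(\varphi^Tu_k-v)\rho$ over polynomial maps $u_k:C\to Y$ of degree at most $k$ with $Bu_k\le r$ on $C$. Then*
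$$\limsup_{k\to\infty}k^2e_k\le\frac{\pi^2}6\kappa(v,\rho).$$

*Proof* Let $Z$ be a finite union of hyperplanes, each meeting the interior of $C$, such that $u$ is affine on each component of $\operatorname{int}C\setminus Z$. Fix $0<\varepsilon<1/2$. Choose finitely many smooth functions $\chi_i\ge0$, $i\ge1$, with the following properties.

- The function $\chi_0:=1-\sum_{i\ge1}\chi_i$ is nonnegative, and $\int_{Z\cap C}\chi_0\,dS\le\varepsilon$.
- Each $\chi_i$ has compact support in an open ball $U_i\subset\operatorname{int}C$. This ball is centred on one hyperplane $\{h_i=0\}$ of $Z$ and meets no other. Here $h_i$ is a signed distance with gradient $n_i$.
- On $U_i$ we have $\Gamma_{n_i}\ge(1-\varepsilon)\beta_i$, where $\beta_i:=\sup_{U_i}\Gamma_{n_i}$.

This is possible because the boundary of $C$ and the pairwise intersections of the hyperplanes meet $Z$ in a $dS$-null set.

*Step 1 (Local rules).* On $U_i$ we have $u=a_i+\Delta_i|h_i|/2$, where $a_i$ is affine, $\Delta_i\in Y$ and $J_i:=\varphi^T\Delta_i\ge0$. Let $\gamma(\psi):=(\psi/2)/\sin(\psi/2)$, which is smooth and positive on $[-1,1]$. Let $N_i$ be the largest even integer not exceeding $(1-\varepsilon)k/\beta_i$. On $U_i$, put
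$$u^i:=u+\Delta_i\gamma(h_i)E_{N_i}(h_i)=a_i+\Delta_i\gamma(h_i)H_{N_i}(h_i).$$
We claim that $Bu^i\le r$ on the support of $\chi_i$ for large $k$. Consider a row $b^T$ of $B$.

*Case 1* Let $b^T\Delta_i\le0$. Since $E_{N_i}\ge0$, the slack of this row does not decrease.

*Case 2* Let $b^T\Delta_i>0$. The slack of $u$ is then nonnegative, concave and not identically zero on $U_i$. It is therefore positive on $U_i$, and bounded away from zero on the support of $\chi_i$. Since $E_{N_i}\to0$ uniformly, the row remains satisfied.

By (2.5), $P_ku$ is feasible. Hence so is the pointwise convex combination
$$\tilde u:=\chi_0P_ku+\sum_{i\ge1}\chi_iu^i.$$

*Step 2 (Cost).* Lemma 2.2 gives
$$\lim_{k\to\infty} k^2\sum_{i\ge1}\int\chi_i(\varphi^Tu^i-v)\rho=\frac{\pi^2}6\sum_{i\ge1}\frac{\beta_i^2}{(1-\varepsilon)^2}\int_{\{h_i=0\}}\chi_iJ_i\rho\,dS\le\frac{\pi^2\kappa(v,\rho)}{6(1-\varepsilon)^4}.$$

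Let $\delta=\operatorname{dist}(t,Z)$. The function $v$ is Lipschitz, and it is affine within distance $\delta$ of $t$. By (2.5),
$$|P_kv(t)-v(t)|\le c_1\,\mathbb E(\|X-t\|-\delta)_+\le c_2\,k^{-1}(1+k\delta)^{-2}.$$
Bounding the last expression by a sum over the hyperplanes and integrating in their normal directions, we get
$$\limsup_{k\to\infty} k^2\int\chi_0|P_kv-v|\rho\le c_3\int_{Z\cap C}\chi_0\,dS\le c_3\varepsilon.$$
The constants $c_1,c_2,c_3$ do not depend on $\varepsilon$ or on the $\chi_i$.

*Step 3 (Passage to polynomials).* Write $\tilde u=P_ku+\omega W_k$, where
$$W_k:=\sum_{i\ge1}\frac{\chi_i}{\omega}(u^i-P_ku).$$
The map $\hat u:=P_ku+\omega\,\Pi_{k-2m}W_k$ is a $Y$-valued polynomial of degree at most $k$. Lemma 2.3 gives $\|\hat u(t)-\tilde u(t)\|\le O(k^{-3})\omega(t)$. Set
$$u_k:=(1-k^{-5/2})\hat u+k^{-5/2}Du.$$

If a row $b^T$ is tight for $u$ throughout $C$, then $b^T\Delta_i=0$ for all $i$, and $b^TW_k=0$. Such a row is tight for $\hat u$, $Du$ and $u_k$. For every other row, (2.4) shows that the slack of $Du$ is at least a fixed positive multiple of $\omega$, whereas the slack of $\hat u$ is at least $-O(k^{-3})\omega$.

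Thus $u_k$ is feasible for large $k$. Since $\|u_k-\tilde u\|_\infty=o(k^{-2})$, the result follows from Step 2 by letting $\varepsilon\downarrow0$. □

## 3 Separable PDRs and box uncertainties

After rescaling the box, the robust constraints studied in [6] read
$$A(z)x+By(z)\le d(z)\qquad\forall z\in[-1,1]^q. \tag{3.1}$$
Here $A(\cdot)$ and $d(\cdot)$ are affine and $B$ is fixed. Split $z$ into disjoint blocks $z^l\in C_l:=[-1,1]^{m_l}$, and consider rules
$$y(z)=y_0+\sum_ly_l(z^l),\qquad y_l:C_l\to Y_l, \tag{3.2}$$
with $y_l$ bounded and Borel. The given subspace $Y_l$ specifies which decisions may observe block $l$. The rule is *separable* when every $m_l=1$. A single block, with $Y_1$ the whole space, gives the fully adjustable two-stage model.

For a random $z$ in the box, consider
$$V_\infty:=\inf\big\{\Phi(x,y):=c^Tx+\mathbb E\,\varphi^Ty(z)\ \big|\ (3.1),\ (3.2)\big\}. \tag{P}$$
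Let $V_k$ be the value when all $y_l$ are polynomials of degree at most $k$. The system (3.1) may include a *worst-case budget*
$$c^Tx+\varphi^Ty(z)\le\tau\qquad\forall z\in[-1,1]^q. \tag{3.3}$$
When $\tau$ is the least feasible budget, (P) selects the best worst-case optimal solution on average. Our assumptions are:

**(A1)** Problem (P) is feasible, and the polyhedron $\{(x,u)\mid A(0)x+Bu\le d(0)\}$ is bounded.

**(A2)** Each block $z^l$ has a density $\rho_l$ that is continuous on $C_l$ and positive in its interior.

The blocks need not be independent.

**Theorem 3.1 (Exact Convergence Rate)** *Assume* (A1) *and* (A2). *Let $\mathcal O$ be the set of optimal solutions of* (P) *whose components $y_l$ are continuous and piecewise affine. Then $\mathcal O$ is nonempty, each $\varphi^Ty_l$ is convex for $(x,y)\in\mathcal O$, and*
$$\lim_{k\to\infty}k^2(V_k-V_\infty)=\frac{\pi^2}6\min_{(x,y)\in\mathcal O}\sum_l\kappa(\varphi^Ty_l,\rho_l). \tag{3.4}$$

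*Proof* *Step 1 (Decomposition).* We allocate slack among the blocks, as in the proof of [6, Theorem 2.1]. Write
$$d(z)-A(z)x=d(0)-A(0)x+\sum_lR_l(x)z^l,$$
where $R_l$ is affine in $x$. For $w=(x,y_0,(\alpha_l)_l)$, put $r_l(t,w):=\alpha_l+R_l(x)t$. A pair $(x,y)$ is feasible if and only if there are vectors $\alpha_l$ such that
$$A(0)x+By_0+\sum_l\alpha_l\le d(0),\qquad By_l(t)\le r_l(t,w)\quad\forall t\in C_l,\ \forall l. \tag{3.5}$$
For necessity, take $\alpha_l$ to be the componentwise supremum of $By_l(t)-R_l(x)t$.

By (A1), $Bu\le0$ implies $u=0$, and all feasible pairs are uniformly bounded. Normalize them by $y_l(0)=0$ and choose $\alpha_l$ as above. Then the maps $y_l$ and the associated vectors $w$ are also uniformly bounded.

Define
$$v_l(t,w):=\min\{\varphi^Tu\mid u\in Y_l,\ Bu\le r_l(t,w)\}.$$
Let $\mathcal W$ consist of those $w$ that satisfy the first inequality in (3.5) and make all these linear programs feasible. Feasibility need only be checked at the vertices of the $C_l$, so $\mathcal W$ is a polyhedron. By duality, for $w\in\mathcal W$,
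$$v_l(t,w)=\max_iL_{l,i}(t,w),\qquad L_{l,i}(t,w):=-\eta_{l,i}^Tr_l(t,w),$$
where the $\eta_{l,i}$ are the vertices of $\{\eta\ge0\mid B^T\eta+\varphi\in Y_l^\perp\}$. Each $L_{l,i}$ is affine in $t$ and in $w$ separately. Put
$$F(w):=c^Tx+\varphi^Ty_0+\sum_l\int v_l(t,w)\rho_l(t)\,dt.$$

Every feasible pair costs at least $F(w)$ for its associated $w$. Conversely, let $w\in\mathcal W$. Triangulate $C_l$ so that $v_l(\cdot,w)$ is affine on each simplex, choose optimal solutions at the vertices, and interpolate. This gives a feasible, continuous, piecewise affine rule with $\varphi^Ty_l=v_l(\cdot,w)$.

Boundedness and the continuity of $F$ now show that $V_\infty=\min_{\mathcal W}F$ and $\mathcal O\ne\emptyset$. For any member of $\mathcal O$, (A2) and continuity force $\varphi^Ty_l=v_l(\cdot,w)$, which is convex.

*Step 2 (Upper bound).* Take $(x,y)\in\mathcal O$, keep its vector $w$ fixed, and apply Theorem 2.5 to each block in (3.5). We obtain
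$$\limsup_{k\to\infty} k^2(V_k-V_\infty)\le\frac{\pi^2}6\sum_l\kappa(\varphi^Ty_l,\rho_l).$$
In particular, $V_k\to V_\infty$.

*Step 3 (Lower bound).* Take a subsequence realizing the lower limit of $k^2(V_k-V_\infty)$. Choose feasible pairs $(x_k,y^k)$ of degree at most $k$ and cost at most $V_k+k^{-3}$. Along a further subsequence, their vectors $w_k$ converge to a minimizer $w^*$ of $F$ on $\mathcal W$.

Retain only those indices $i$ for which $L_{l,i}(\cdot,w^*)=v_l(\cdot,w^*)$ on a nonempty open set. Let $\hat v_l(t,w)$ be the maximum over the retained indices, and define $\hat F$ accordingly. Then $\hat v_l(\cdot,w^*)=v_l(\cdot,w^*)$.

For almost every $t$, the function $v_l(\cdot,w^*)$ is affine near $t$, and so every index active at $(t,w^*)$ is retained. For such $t$ we have $\hat v_l(t,w)=v_l(t,w)$ for all $w\in\mathcal W$ near $w^*$. By dominated convergence, $F$ and $\hat F$ have the same derivatives at $w^*$ in all feasible directions. Since $\hat F$ is convex, $w^*$ also minimizes $\hat F$ on $\mathcal W$. Therefore $\hat F(w_k)\ge V_\infty$, and
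$$\Phi(x_k,y^k)-V_\infty\ge\sum_l\int\big(\varphi^Ty^k_l-\hat v_l(\cdot,w_k)\big)\rho_l.$$

Theorem 2.4 applies to each term. Hence
$$\liminf_{k\to\infty} k^2(V_k-V_\infty)\ge\frac{\pi^2}6\sum_l\kappa(v_l(\cdot,w^*),\rho_l).$$
By Step 1, the functions $v_l(\cdot,w^*)$ come from a member of $\mathcal O$. Together with Step 2, this proves (3.4), including the attainment of the minimum. □

**Corollary 3.2 (Finite Convergence)** *Assume* (A1) *and* (A2), *and let $m=\max_lm_l$. Either $V_m=V_\infty$, or $k^2(V_k-V_\infty)$ has a positive limit. In particular, the separable hierarchy is exact at some finite degree only if affine rules are already optimal.*

*Proof* If the limit is zero, some member of $\mathcal O$ has every $\varphi^Ty_l$ affine. Replace $y_l$ by its multi-affine interpolant at the vertices of $C_l$. This has degree at most $m_l$, and it preserves both (3.5) and $\varphi^Ty_l$. □

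For a separable rule $y$, write $\bar y(z):=y_0+\sum_l\bar y_l(z_l)$. By (3.5), this affine rule is feasible whenever $y$ is. In particular it respects any budget (3.3), so separable rules never improve the worst-case value of affine rules (cf. [13]).

**Corollary 3.3 (The Constant $\pi^2/3$)** *Assume* (A1). *For separable rules and uniform marginals,*
$$\lim_{k\to\infty}k^2(V_k-V_\infty)=\frac{\pi^2}3\min_{(x,y)\in\mathcal O}\big(\Phi(x,\bar y)-V_\infty\big).$$

*Proof* For $v(t)=(t-a)_+$ with $|a|<1$, we have $\kappa(v,1/2)=(1-a^2)/2$ and $\mathbb E(\bar v-v)=(1-a^2)/4$. Every convex piecewise affine $v$ is an affine function plus a positive combination of such hinges. Thus $\kappa(v,1/2)=2\,\mathbb E(\bar v-v)$, and (3.4) applies. □

**Example 3.4 (A Non-separable Rule)** Minimize $\mathbb Ey(z)$ subject to $\max\{0,z_1+z_2\}\le y(z)\le2$, with a single block uniform on $[-1,1]^2$. Along the kink $(a,-a)$ we have $J=\sqrt2$, $\Gamma_n^2=2(1-a^2)$ and $dS=\sqrt2\,da$. Hence $\kappa=4/3$, and
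$$V_k=\frac13+\frac{2\pi^2}{9k^2}+o(k^{-2}).$$

We turn to fixed degrees. Consider all problems with separable rules and uniform marginals that satisfy (A1) and include a budget (3.3). Let $\lambda_k$ be the largest number such that
$$\tau-V_k\ge\lambda_k(\tau-V_\infty)$$
holds for all of them, in all dimensions.

**Theorem 3.5 (Sharp Data-Free Guarantees)** *We have $\lambda_1=0$, $\lambda_2=1/3$ and $\lambda_3=16/27$. For every $k\ge2$,*
$$\frac8{(k+2)^2}\le1-\lambda_k\le\frac{24}{(k+2)^2+20}.$$

*Proof* *Step 1 (Guarantees).* Let $K$ be a positive linear operator of degree at most $k$ that fixes affine functions and satisfies the integral identity in (2.3) with some $\lambda\in[0,1]$. Applying $K$ to each $y_l$ preserves (3.5) and gives
$$\Phi(x,Ky)=\lambda\Phi(x,y)+(1-\lambda)\Phi(x,\bar y). \tag{3.6}$$
Since $\Phi(x,\bar y)\le\tau$, it follows that $\lambda_k\ge\lambda$.

Write $k=2j+\beta$ with $j\ge1$ and $\beta\in\{0,1\}$. The Jacobi polynomial $R(s)={}_2F_1(-j,j+\beta+2;2;s)$ is orthogonal to all polynomials of lower degree for the weight $s(1-s)^\beta$ on $[0,1]$. Denote its zeros by $0<s_1<\dots<s_j<1$. In Lemma 2.1, put $s=(1-a)/2$ and take $g$ proportional to $(1-s)^\beta(R(s)/(s-s_1))^2$. Orthogonality gives $1-\lambda=s_1$.

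With $M=j(j+\beta+2)$, we have
$$R(s)=1-\frac M2s+\frac{M(M-\beta-3)}{12}s^2-\cdots.$$
Consequently,
$$s_1\le\frac{\sum_is_i^{-1}}{\sum_is_i^{-2}}=\frac6{M+2\beta+6}\le\frac{24}{(k+2)^2+20}.$$
In particular, $\lambda_2\ge1/3$.

For $k=3$, rescale the interval to $[0,1]$. Let $f_-$ and $f_+$ be the averages of $f$ over its left and right halves, and put
$$Kf(s):=\tfrac19\big[(1-s)(3-4s)^2f(0)+32s(1-s)^2f_-+32s^2(1-s)f_++s(4s-1)^2f(1)\big].$$
This operator is positive, and expansion shows that it fixes $1$ and $s$. If $f(0)=f(1)=0$, then $\int Kf=\frac8{27}(f_-+f_+)=\frac{16}{27}\int f$. Hence $\lambda_3\ge16/27$.

*Step 2 (A scalar instance).* Take one parameter, no first-stage decision, cost $-y$, budget $\tau=0$ and constraints
$$0\le y(z)\le\min\{1-z,(1+z)/\varepsilon\}.$$
The best expected saving tends to $1$ as $\varepsilon\downarrow0$. Every feasible rule vanishes at $\pm1$, so $\lambda_1=0$. A feasible quadratic is $b(1-z^2)$ with $b\le1/2$, so $\lambda_2\le1/3$.

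For general $k$, use Gauss–Radau quadrature with $k/2+1$ nodes if $k$ is even, and Gauss–Lobatto quadrature with $(k+3)/2$ nodes if $k$ is odd. Both have positive weights and are exact in degree $k$. For the uniform probability measure, their weights at $-1$ are $4/(k+2)^2$ and $4/((k+1)(k+3))$, respectively. The nonnegative polynomial $1-z-y(z)$ equals $2$ at $-1$. Thus $\mathbb Ey\le1-8/(k+2)^2$, which gives the remaining general bound.

*Step 3 (Sharpness for cubics).* Let $s$ be uniform on $[0,1]$, and denote the coordinates of the rule by $u_1,\dots,u_5$. Impose
$$u\ge0,\qquad\sum_iu_i=1,\qquad\varepsilon u_2+\tfrac12u_3+(1-\varepsilon)u_4+u_5=s.$$
Take $\tau=0$ and cost $-(u_2+2u_3+u_4)$. Interpolating the unit vectors at $0,\varepsilon,\frac12,1-\varepsilon,1$ gives an expected saving of $3/2-2\varepsilon$.

A feasible cubic rule equals the first unit vector at $s=0$ and the last at $s=1$. Hence
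$$u_3=s(1-s)\big(a_0(1-s)+a_1s\big),\qquad u_5=s\,g(s),$$
where $g\ge0$ has degree at most two and $g(1)=1$. Dividing $u_3/2+u_5\le s$ by $s$ and letting $s\downarrow0$ gives $g(0)\le1-a_0/2$. Therefore
$$\int_0^1u_5=-\tfrac16g(0)+\tfrac49g(\tfrac14)+\tfrac29g(1)\ge\tfrac1{18}+\tfrac{a_0}{12}.$$
By symmetry, $\int u_1\ge\frac1{18}+\frac{a_1}{12}$. Also, $\int u_3=(a_0+a_1)/12$. The saving equals $1-u_1-u_5+u_3$, so its mean is at most $8/9$. Letting $\varepsilon\downarrow0$ gives $\lambda_3\le16/27$. □

**Remark 3.6** In the instance of Step 2 we have $\Phi(x,\bar y)=\tau$. Since $8>\pi^2/3$, the convergence in Corollary 3.3 is not uniform over instances. Theorem 3.5 thus does not follow from the asymptotic formula.

## 4 Applications: inventory-production management

In the model of [2,6], factories supply one warehouse over $T$ periods. Production in period $t$ may depend on the earlier demands $d_1,\dots,d_{t-1}$. It is subject to period and cumulative capacities, and the stock must remain in $[S_{\min},S_{\max}]$ for all demands in a box.

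Take each demand as a block, and let $Y_t$ be the space of production decisions made after period $t$. The capacities give (A1) whenever a separable rule is feasible. Affine and separable quadratic rules with this information structure have the same worst-case value. Differences between their simulated costs, such as those in [6, Table 1], therefore reflect a choice among worst-case optimal solutions.

Theorem 3.5 measures what that choice can achieve when the demands have uniform marginals. Fix the optimal worst-case value as a budget in the SDP of [6], and minimize the expected cost instead. The resulting quadratic rule obtains at least one third of the expected saving of any separable rule with that budget.

In the following subclass we can compare directly with the best non-anticipative policy.

**Corollary 4.1 (A Warehouse with No Spare Capacity)** *Let every demand be uniform on $[\beta,\gamma]$, where $0\le\beta<\gamma$. Suppose that the initial stock is $S_{\min}$ and that $S_{\max}-S_{\min}=\gamma-\beta$. Suppose also that the total capacity in each period is at least $\gamma$, and that the cumulative capacities are redundant. Then $V_\infty$ is the optimal expected cost over all non-anticipative policies. If $V_1>V_\infty$, then*
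$$\lim_{k\to\infty}k^2\,\frac{V_k-V_\infty}{V_1-V_\infty}=\frac{\pi^2}3,\qquad\frac{V_1-V_2}{V_1-V_\infty}\ge\frac13.$$
*The constant $1/3$ is sharp with two factories and two periods.*

*Proof* The stock just before each demand must equal $S_{\min}+\gamma$. Total production is therefore $\gamma$ in period one and $d_{t-1}$ in period $t\ge2$. Let $f_t(d)$ be the least cost of producing $d$ units in period $t$. Every feasible policy costs at least $f_1(\gamma)+\sum_{t\ge2}f_t(d_{t-1})$ in every scenario. Using the cheapest factories first is a separable rule that attains this bound.

Every member of $\mathcal O$ also attains the bound everywhere. Indeed, its excess is continuous, separable and nonnegative, so it is a sum of nonnegative continuous univariate functions. Each of these has mean zero and hence vanishes.

The expected cost of an affine rule is the average of its costs at $(\beta,\dots,\beta)$ and $(\gamma,\dots,\gamma)$. It follows that
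$$V_1=f_1(\gamma)+\sum_{t\ge2}\frac{f_t(\beta)+f_t(\gamma)}2,$$
and that the affine interpolant of every member of $\mathcal O$ has expected cost $V_1$. Corollary 3.3 and (3.6) give the two formulas.

For sharpness, take $T=2$ and $[\beta,\gamma]=[0,1]$. Let the factories have capacities $\varepsilon$ and $1-\varepsilon$, and unit costs $1$ and $2$. The second-period output $u$ of the cheap factory satisfies $u(0)=0$, $u(1)=\varepsilon$ and $u\le\varepsilon$. A quadratic rule thus has $u(d)=\varepsilon d+bd(1-d)$ with $b\le\varepsilon$, and so $V_1-V_2\le\varepsilon/6$. The optimal rule $u(d)=\min\{d,\varepsilon\}$ gives $V_1-V_\infty=\varepsilon(1-\varepsilon)/2$. Letting $\varepsilon\downarrow0$ completes the proof. □

## 5 Conclusion and further work

Under (A1) and (A2), we have found the exact asymptotic expected cost of restricting a block-separable rule to polynomials. The leading term depends only on the densities and the kinks of the optimal cost, and exact feasibility adds nothing to it. For separable rules with uniform marginals, we have also found the best data-free guarantees in degrees two and three.

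We have not determined $\lambda_k$ exactly for $k\ge4$. Our results also do not cover uncertain recourse matrices, or multi-stage rules whose blocks overlap. It would be of interest to know whether a formula like (3.4) holds in these settings.
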